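\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\NN{\mathbb{N}}
\def\TS{{T\!S}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf\Large Limit-Computable Grains of Truth\\ without Reflective Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian players can hold consistent beliefs about one another when the class
of strategies they consider contains their own optimal play. Wyeth, Hutter,
Leike and Taylor use reflective oracles to build such a class. It is
limit-computable, contains every computable strategy, and has members that
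approach $\eps$-Nash equilibrium in every unknown computable game. We give a
short proof of this theorem. The class comes from a single application of
Nash's fixed point argument, with no oracle machines and no recursion theorem.
Convergence comes from a contraction argument for Thompson sampling that
resamples once per half-life of the discount. We prove this step instead of
citing it, and we show by example that the single-agent theorem previously
cited for it does not hold as stated.
\end{abstract}

\section{Introduction}

A Bayesian player's prior has a \emph{grain of truth} if it gives positive
weight to what the other players actually do \cite{KL93}. If they are Bayesian
too, their behavior depends on their priors, and the requirement becomes
circular. Wyeth, Hutter, Leike and Taylor \cite{WHLT25}, extending Leike,
Taylor and Fallenstein \cite{LTF16}, resolve the circularity for all computable
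games. Informally, their main theorem says:
\begin{quote}
\emph{One countable, limit-computable class holds all computable strategies,
the Bayes-optimal responses to the class, and Thompson samplers that learn to
best respond to each other in any computable game.}
\end{quote}
Their proof has several layers. It obtains typed reflective oracles from the
Kakutani--Fan theorem, develops a theory of partial oracles to approximate one,
and translates between sampling from oracle machines and estimating their
output probabilities. It then cites the asymptotic optimality of Thompson
sampling \cite{LLOH16}.

\paragraph{Solution overview.}
We solve directly for a list of strategies and environments. The $m$th program
watches the list and may \emph{object} that the $m$th entry gives some symbol
too little probability. Only the presence of an objection matters, so one
raised after $k$ computation steps can be given weight $2^{-k}$. Every program,
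halting or not, then defines a computable continuous function of the list.
Nash's map \cite{Nas51} for these functions has a limit-computable fixed point
(Theorem~\ref{thm:fixed}). Two kinds of objection give all the closure
properties we need: ``my probability is below its target''
(Lemma~\ref{lem:complete}) and ``I am better than average''
(Lemma~\ref{lem:optimal}).

For convergence, consider a hypothesis that the data never discredit. In the
limit, its disagreement with the truth about values is at most half of the same
disagreement one half-life later, so it is zero (Lemma~\ref{lem:agree}).

\paragraph{Contributions.}
We prove the main theorem of \cite{WHLT25} (Theorem~5 there), together with the
strong grain of truth property and closure under lower semicomputable priors.
The full statement is Theorem~\ref{thm:main}. Optimal strategies are exactly
optimal, and the alphabets and discounts are as general as in the original.
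The proof occupies Sections~\ref{sec:fixed}--\ref{sec:unknown} and uses only
textbook facts. Appendix~\ref{app:example}, which the proof does not need,
explains why we resample more often than \cite{LLOH16,WHLT25} do.

\section{Mathematical Preliminaries}

\paragraph{Notation.}
Fix finite sets $\cA$ of actions and $\cE$ of percepts. Each percept $e$
carries a computable reward $r(e)\in[0,1]$, and $r_t:=r(e_t)$. A history is a
string $h=h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$. We write $\Delta S$ for the
distributions on $S$, and $z^+:=\max(z,0)$. A \emph{box} is a subset of the
compact cube $K:=[0,1]^\NN$ given by finitely many constraints $p<x_l<q$ with
$p,q$ rational.

\begin{definition}[computability]
Let $X\subseteq K$. A property of $x\in X$ is \emph{verifiable} if some program
enumerates boxes whose union meets $X$ exactly where the property holds. A
function $f$ on $X$ is \emph{lower semicomputable} (l.s.c.) if ``$f(x)>q$'' is
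verifiable for rational $q$, and \emph{estimable} if $f$ and $-f$ are both
l.s.c. These notions are always uniform in discrete parameters such as $q$. A
family of reals is \emph{limit-computable} if it is the pointwise limit of a
computable sequence of rational approximations.
\end{definition}

For functions of the discrete parameters alone, ``l.s.c.'' and ``estimable''
have their usual meanings: computable from below, and computable to any
requested precision. We use the standard rules of interval arithmetic.
Coordinates are estimable. Estimable functions are continuous, and are closed
under $+,-,\times,\max,\min$ and under uniform limits with computable error
bounds. Nonnegative l.s.c.\ functions are closed under finite products and
countable sums. If $f$ is l.s.c.\ and $g$ is estimable, then ``$f>g$'' is
verifiable.

\paragraph{Classical results.}
We use three. A continuous self-map of a nonempty compact convex subset of
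$\mathbb R^d$ has a fixed point (Brouwer). A nonnegative supermartingale
converges almost surely (a.s.) to a finite limit (Doob). If an event $A$ is
determined by the infinite history, then $\PP(A\mid h_{<t})$ converges a.s.\ to
the indicator of $A$ (L\'evy).

\section{The Grain of Truth Problem}

\paragraph{Strategies and environments.}
A strategy $\pi$ gives a distribution $\pi(\cdot|h)\in\Delta\cA$ for every
history $h$. An environment $\nu$ gives $\nu(\cdot|ha)\in\Delta\cE$ for every
$h$ and $a$. Put $\pi(h):=\prod_s\pi(a_s|h_{<s})$ and
$\nu(h):=\prod_s\nu(e_s|h_{<s}a_s)$, so that their interaction produces $h$
with probability $\pi(h)\nu(h)$. We write $\EE^\pi_\nu[\,\cdot\mid h]$ for
expectation when the interaction is started at $h$. This is defined even when
$h$ has probability zero.

\paragraph{Values.}
A discount is a sequence $\gamma_t\ge0$ whose tails
$\Gamma_t:=\sum_{s\ge t}\gamma_s$ are finite and estimable. For $h=h_{<t}$ let
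\[
V^\pi_\nu(h):=\frac1{\Gamma_t}\,
\EE^\pi_\nu\Big[\sum_{s\ge t}\gamma_sr_s\Bigm|h\Big]\in[0,1],
\qquad V^*_\nu(h):=\sup_\pi V^\pi_\nu(h),
\]
both taken to be $0$ if $\Gamma_t=0$. The Bellman equation reads
\begin{equation}\label{eq:bellman}
\Gamma_tV^*_\nu(h)=\max_aQ_\nu(ha),\quad
Q_\nu(ha):=\sum_e\nu(e|ha)\big(\gamma_tr(e)+\Gamma_{t+1}V^*_\nu(hae)\big).
\end{equation}
We call $\pi$ \emph{optimal} for $\nu$ if $V^\pi_\nu=V^*_\nu$ at every history.
A strategy that only plays maximizers of $Q_\nu$ is optimal: iterate
\eqref{eq:bellman} and use $\Gamma_t\to0$.

\paragraph{Multi-player games.}
An $n$-player game is a map
$\sigma:(\cA^n\times\cE^n)^*\times\cA^n\to\Delta(\cE^n)$. Player $j$ sees only
the $j$th component of the joint history and follows a strategy $\pi_j$. Games,
strategies and environments are \emph{computable} if their conditional
probabilities are estimable. For a history $h$ of player $i$, let
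\begin{equation}\label{eq:subjective}
\sigma_i(h):=\sum_{\mathbf h:\ \mathbf h^i=h}\ \prod_s\Big(
\sigma(\mathbf e_s|\mathbf h_{<s}\mathbf a_s)
\prod_{j\ne i}\pi_j(\mathbf a^j_s|\mathbf h^j_{<s})\Big),
\end{equation}
a finite sum over joint histories. Then $\sigma_i$ is $1$ at the empty history,
$\sum_e\sigma_i(hae)=\sigma_i(h)$, and under the law $\sigma^{\pi_{1:n}}$ of
play, player $i$ sees $h$ with probability $\pi_i(h)\sigma_i(h)$. We identify
the \emph{subjective environment} $\sigma_i$ with any environment $\mu$ such
that $\mu(h)=\sigma_i(h)$ for all $h$. The choice does not affect values at
histories that can occur. Strategy $\pi_i$ is an \emph{$\eps$-best response} at
$h$ if $V^*_{\sigma_i}(h)-V^{\pi_i}_{\sigma_i}(h)<\eps$. In an $\eps$-Nash
equilibrium this holds for every player.

\paragraph{Priors and Thompson sampling.}
A prior on an enumerated class consists of weights $w(m)>0$ with
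$\sum_mw(m)\le1$. It is \emph{normalized} if the sum is $1$. Suppose we have
environments $\nu_m$ with optimal strategies $\pi^*_m$, a normalized prior, and
times $1=t_1<t_2<\cdots$. \emph{Block} $k$ consists of the times
$t_k\le t<t_{k+1}$. Write
\[
h_k:=h_{<t_k},\qquad \xi(h):=\sum_mw(m)\nu_m(h),\qquad
w_k(m):=w(m)\nu_m(h_k)/\xi(h_k).
\]
Thompson sampling \cite{Tho33,LLOH16} draws $m$ from the posterior $w_k$ and
follows $\pi^*_m$ throughout block $k$. As a strategy $\pi_\TS$, it is
specified by
\begin{equation}\label{eq:ts}
\xi(h_k)\prod_{s=t_k}^t\pi_\TS(a_s|h_{<s})
=\sum_mw(m)\nu_m(h_k)\prod_{s=t_k}^t\pi^*_m(a_s|h_{<s})
\quad\text{for $t$ in block $k$.}
\end{equation}
Our blocks last about one half-life of the discount:
\begin{equation}\label{eq:blocks}
\Gamma_{t_{k+1}}\le\tfrac12\Gamma_{t_k},\qquad
\Gamma_t\ge\tfrac14\Gamma_{t_k}\quad\text{for $t$ in block $k$.}
\end{equation}
Such times are computable. Estimate $\Gamma_t/\Gamma_{t_k}$ to within $1/8$ for
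$t=t_k+1,t_k+2,\dots$, and let $t_{k+1}$ be the first $t$ whose estimate is at
most $3/8$. If $\Gamma_t$ is eventually $0$, take $t_k=k$ instead. In that case
every strategy is eventually a best response.

\paragraph{History of the problem and sources of the proof.}
The problem goes back to Kalai and Lehrer \cite{KL93}. Serving all programs
with one fixed point is the idea behind the reflective oracles of Fallenstein,
Taylor and Christiano \cite{FTC15}, on which \cite{LTF16,WHLT25} build. In
later work, Meulemans et al.\ \cite{Meu25} introduce a different oracle tied to
one prior, and Kim and Lee \cite{KL26} prove convergence to $\eps$-Nash
equilibrium for model-free agents that have a grain of truth. Kusum
\cite{Kus26} starts from a reflective oracle and describes its class as the
measures computable from one predictor.

The closest relative of our list is Miller's sequence of reals that contains
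every real in $[0,1]$ computable from it \cite[Thm.~6.3]{Mil04}. Its
construction uses a set-valued fixed point theorem; see \cite{BH24} for an
exposition, and \cite{DM13} for the link with Levin's neutral measures.
Applying Brouwer's theorem to continuous demands made by all programs also
recalls logical induction \cite{Gar16}. Our fixed point map is Nash's
\cite{Nas51}. We approximate the fixed point by the classical leftmost-path
argument (Kreisel's basis theorem), which also underlies the search in
\cite{LTF16}. Completing a mixture against its own past probabilities comes
from \cite{LTF16,WHLT25}. From \cite{LLOH16} we take the use of posterior
convergence and the comparison of two environments under their two optimal
strategies. Lemma~\ref{lem:transfer} adapts the merging argument of Blackwell
and Dubins \cite{BD62}.

\begin{theorem}[limit-computable grain of truth and convergence]\label{thm:main}
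There are classes $\cP=\{\theta_m\}_{m\in\NN}$ of strategies and
$\cM=\{\nu_m\}_{m\in\NN}$ of environments, limit-computable uniformly in $m$,
with the following properties for every $n$ and every discount.
\begin{enumerate}
\item[(i)] They contain all computable strategies and environments.
\item[(ii)] If $\sigma$ is computable and $\pi_j\in\cP$ for all $j\ne i$, then
$\sigma_i\in\cM$.
\item[(iii)] For every l.s.c.\ prior $w$ there are $\xi\in\cM$ and
$\zeta\in\cP$ with $\xi(h)\ge\sum_mw(m)\nu_m(h)$ and
$\zeta(h)\ge\sum_mw(m)\theta_m(h)$ for all $h$. Equality holds if $w$ is
normalized.
\item[(iv)] Every environment in $\cM$, in particular every such $\xi$, has an
optimal strategy in $\cP$.
\item[(v)] For every normalized estimable prior, $\cP$ contains a Thompson
sampling strategy over $\cM$. Let $\pi_1,\dots,\pi_n$ be such strategies,
possibly with different priors. Then for every computable game $\sigma$, every
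$\eps>0$ and every $i$,
\[
\sigma^{\pi_{1:n}}\big[\pi_i\text{ is an $\eps$-best response at }
\mathbf h^i_{<t}\big]\to1\quad\text{as }t\to\infty.
\]
\end{enumerate}
\end{theorem}

Parts (ii)--(iv) give the strong grain of truth property
\cite[Def.~4]{WHLT25}, and part (v) gives \cite[Thm.~5]{WHLT25}.

\section{A Limit-Computable Fixed Point}\label{sec:fixed}

Let $S_1,S_2,\dots$ be a computable sequence of nonempty finite sets. Regard
$X:=\prod_u\Delta S_u$ as a subset of $K$, and call the indices $u$
\emph{slots}.

\begin{theorem}[objections are unanimous or absent]\label{thm:fixed}
Let ``$b$ objects at $u$'' be a property of $x\in X$ that is verifiable
uniformly in $u$ and $b\in S_u$. There is a limit-computable $\hat x\in X$ such
that at each slot $u$, either no symbol objects, or every symbol in the support
of $\hat x_u$ objects.
\end{theorem}

\begin{proof}
For a box $B$, let $\phi_B(x)$ be the least of the slacks $x_l-p$ and $q-x_l$
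in its constraints, clipped to $[0,1]$. It is positive exactly on $B$. Run the
enumeration of boxes for $(u,b)$, and add the term $2^{-k}\phi_B$ whenever a
box $B$ is printed at step $k$. The sum $g_{u,b}$ is estimable on $K$, since
$k$ steps determine it to within $2^{-k}$. On $X$ it is positive exactly where
$b$ objects at $u$. So it suffices to find a limit-computable solution
$x\in K$ of
\begin{equation}\label{eq:system}
\sum_{b'}x_u(b')=1,\qquad
g_{u,b}(x)=x_u(b)\sum_{b'}g_{u,b'}(x)\qquad\text{for all }u,b.
\end{equation}

\emph{A solution exists.} The equations for slot $u$ say that $x_u$ is a
distribution left unchanged by Nash's map
\[
x_u(b)\ \mapsto\ \frac{x_u(b)+g_{u,b}(x)}{1+\sum_{b'}g_{u,b'}(x)}.
\]
Freeze all slots after the $k$th. Brouwer's theorem gives a point of $X$ that
solves the equations for the first $k$ slots. The sets of such points are
closed and decrease with $k$, so by compactness they have a common point.

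\emph{Some solution is limit-computable.} Failure of \eqref{eq:system} is
verifiable on $K$, so the non-solutions are the union of a computable sequence
of boxes $B_1,B_2,\dots$. Name the points of $K$ by infinite bit sequences that
interleave binary expansions of the coordinates. The points named by extensions
of a finite string $y$ form a closed dyadic cell $C_y$. Call a string $y$ of
length $k$ \emph{alive} if $C_y$ is contained in none of $B_1,\dots,B_k$. This
is decidable. Prefixes of alive strings are alive, and so are the prefixes of
any name of a solution.

Let $y_k$ be the lexicographically first alive string of length $k$. The first
$k$ bits of $y_{k+1}$ are alive, so they do not precede $y_k$. Hence, for each
fixed length, the prefixes of the $y_k$ are lexicographically nondecreasing and
eventually constant. The limit sequence names a limit-computable point
$\hat x$, and all its prefixes are alive. Their cells shrink to $\hat x$, so
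$\hat x$ lies in none of the open sets $B_k$. Thus it solves \eqref{eq:system}.
\end{proof}

\paragraph{The classes.}
A \emph{context} $c$ is either a history $h$, with symbol set $\cA$, or a pair
$ha$, with symbol set $\cE$. Take one slot $(m,c)$ for each $m\in\NN$ and each
context. A point $x\in X$ is then a list of strategies
$\theta_m(a|h):=x_m(a|h)$ and environments $\nu_m(e|ha):=x_m(e|ha)$. Say that
$b$ objects at $(m,c)$ if $x$ lies in a box printed by the $m$th Turing machine
on input $(m,c,b)$. Fix the list $\hat x$ given by Theorem~\ref{thm:fixed}, and
let $\cP$ and $\cM$ consist of its entries. They are limit-computable.

Any verifiable property of $x$ with parameters $(m,c,b)$ is enumerated by some
machine, and so is the objection rule of some entry $m$. The rule can mention
its own entry, because $m$ is part of the input. To use a rule, we only have to
check that at $\hat x$ some symbol in the support does not object. Then no
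symbol objects. Below, computability claims concern functions of $x\in X$, and
conclusions are evaluated at $\hat x$.

\section{Subjective Environments and Bayesian Players}\label{sec:closure}

\begin{lemma}[completion]\label{lem:complete}
Let $N(c,b)\ge0$ be l.s.c.\ and $D(c)\ge0$ be estimable, where both may also
depend on $x$ and $m$. There is an entry $m$ such that, in every context with
$\sum_bN(c,b)\le D(c)$,
\[
D(c)\,\hat x_m(b|c)\ge N(c,b)\qquad\text{for all }b.
\]
If $\sum_bN(c,b)=D(c)$, these are equalities.
\end{lemma}

\begin{proof}
Let $b$ object if $N(c,b)>D(c)\,x_m(b|c)$. If the whole support objected,
summing over it would give $\sum_bN(c,b)>D(c)$. So no symbol objects. For the
last claim, both sides have the same sum over $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(iii)]
Apply Lemma~\ref{lem:complete}, with $N=D=0$ in contexts of the kind not
mentioned.

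(i) Let $N$ be the given conditional probabilities, and $D=1$.

(ii) Let $N(ha,e)=\sigma_i(hae)$ and $D(ha)=\sigma_i(h)$. The opponents are
entries of the list, so by \eqref{eq:subjective} these are polynomials in $x$
with estimable coefficients. The lemma gives
$\sigma_i(h)\nu_m(e|ha)=\sigma_i(hae)$, and hence $\nu_m(h)=\sigma_i(h)$ by
induction on $h$.

(iii) Put $F(h):=\sum_lw(l)\nu_l(h)$, and let $N(ha,e)=F(hae)$ and
$D(ha)=\nu_m(h)$. We have $F\le1=\nu_m$ at the empty history. If
$F(h)\le\nu_m(h)$, then $\sum_eN(ha,e)=F(h)\le D(ha)$, so the lemma gives
$F(hae)\le\nu_m(hae)$. Thus $\xi:=\nu_m$ satisfies $\xi\ge F$. If $w$ is
normalized, the same induction gives equality. For $\zeta$, argue in the same
way with $N(h,a)=\sum_lw(l)\theta_l(h)\theta_l(a|h)$ and $D(h)=\theta_m(h)$.
\end{proof}

The next lemma proves part (iv).

\begin{lemma}[optimal strategies]\label{lem:optimal}
There is a computable map $l\mapsto l^*$ such that $\pi^*_l:=\theta_{l^*}$ is
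optimal for $\nu_l$.
\end{lemma}

\begin{proof}
Unroll \eqref{eq:bellman} up to time $T$ and drop the later rewards. This
approximates $Q_{\nu_l}$ to within $\Gamma_{T+1}$ by finitely many sums,
products and maxima, so $Q_{\nu_l}$ is an estimable function of $x$. Let $a$
object at $(m,h)$ if
\[
Q_{\nu_l}(ha)>\sum_{a'}\theta_m(a'|h)\,Q_{\nu_l}(ha').
\]
An index $l^*$ for this rule is computable from $l$. The worst action in the
support does not object, so no action does. The average therefore equals the
maximum, and $\theta_{l^*}$ only plays maximizers of $Q_{\nu_l}$.
\end{proof}

\section{Asymptotic Optimality in Unknown Games}\label{sec:unknown}

\begin{lemma}[Thompson sampling is in the class]\label{lem:member}
For every normalized estimable prior, some $\pi_\TS\in\cP$ satisfies
\eqref{eq:ts}.
\end{lemma}

\begin{proof}
Let $N(h_{<t},a_t)$ be the right side of \eqref{eq:ts}, with
$\pi^*_m=\theta_{m^*}$, and let $D(h)=\sum_aN(h,a)$. Both are estimable, since
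the terms with $m>M$ contribute at most $1-\sum_{m\le M}w(m)$.
Lemma~\ref{lem:complete} gives $\pi_\TS\in\cP$ with $D(h)\pi_\TS(a|h)=N(h,a)$.
At the first step of block $k$, $D$ equals $\xi(h_k)$. At each later step it
equals the $N$ of the step before. So \eqref{eq:ts} follows by induction on $t$.
\end{proof}

What remains concerns a single player and involves no computability.

\begin{theorem}[asymptotic optimality in mean]\label{thm:ts}
Take any countable class of environments, any normalized prior, and blocks
satisfying \eqref{eq:blocks} with all $\Gamma_t>0$. For every $\mu$ in the
class,
\[
\EE^{\pi_\TS}_\mu\big[V^*_\mu(h_{<t})-V^{\pi_\TS}_\mu(h_{<t})\big]\to0
\quad\text{as }t\to\infty.
\]
\end{theorem}

\paragraph{Surviving hypotheses.}
Number the class so that $\mu=\nu_0$. Let $\PP$ and $\EE$ refer to $\pi_\TS$
acting in $\mu$, and abbreviate
$\EE^m_k:=\EE^{\pi^*_m}_\mu[\,\cdot\mid h_k]$. By \eqref{eq:ts}, every function
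$Y$ of $h_{k+1}$ satisfies
\begin{equation}\label{eq:mix}
\EE[Y\mid h_k]=\sum_mw_k(m)\,\EE^m_kY.
\end{equation}
The likelihood ratios $Z^m_k:=\nu_m(h_k)/\mu(h_k)$ and
$Z_k:=\xi(h_k)/\mu(h_k)\ge w(0)$ are nonnegative supermartingales starting at
$1$, so a.s.\ they have finite limits. Say that $m$ \emph{survives} if
$\lim_kZ^m_k>0$. The index $0$ always survives. The posterior
$w_k(m)=w(m)Z^m_k/Z_k$ a.s.\ has a positive limit if $m$ survives, and tends to
$0$ otherwise. Also
\begin{equation}\label{eq:dominated}
\EE\,w_k(m)\le w(m)/w(0).
\end{equation}

A surviving strategy keeps being tried, so bounds that hold along the actual
play also hold for it, one block ahead.

\begin{lemma}[transfer of bounds]\label{lem:transfer}
Let $Y_k\in[0,2]$ be a function of $h_k$. Almost surely, if $m$ survives, then
$\limsup_k\EE^m_kY_{k+1}\le\limsup_kY_k$.
\end{lemma}

\begin{proof}
Fix a rational $q\ge0$ and an integer $k_0$, and let $A$ be the event that
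$Y_k\le q$ for all $k>k_0$. For $k\ge k_0$ with $w_k(m)>0$, applying
\eqref{eq:mix} to the indicator of $Y_{k+1}>q$ gives
\[
\EE^m_kY_{k+1}\le q+\frac{2\,\PP(Y_{k+1}>q\mid h_k)}{w_k(m)}
\le q+\frac{2\,\PP(A^c\mid h_k)}{w_k(m)}.
\]
If $A$ occurs and $m$ survives, the last fraction tends to $0$ a.s.\ by
L\'evy's theorem. There are only countably many pairs $(q,k_0)$, so the claim
follows.
\end{proof}

\paragraph{The loss from one block.}
For an environment $\nu$ define
\[
f^\nu_k:=\frac1{\Gamma_{t_k}}\Big(\sum_{t=t_k}^{t_{k+1}-1}\gamma_tr_t
+\Gamma_{t_{k+1}}V^*_\nu(h_{k+1})\Big)\in[0,1],\qquad
W_k(l,\nu):=\EE^{\pi^*_l}_\nu[f^\nu_k\mid h_k].
\]
Thus $W_k(l,\nu)$ is the value in $\nu$ of following $\pi^*_l$ for one block
and acting optimally afterwards. It is at most $V^*_\nu(h_k)$, with equality if
$\nu=\nu_l$. The loss from drawing $m$ is
$\lambda_k(m):=V^*_\mu(h_k)-W_k(m,\mu)\in[0,1]$.

\begin{lemma}[survivors lose nothing in the limit]\label{lem:agree}
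Almost surely, if $m$ survives, then $\lambda_k(m)\to0$.
\end{lemma}

\begin{proof}
Write $\rho=\nu_m$, and at every history $h_k$ set
\[
d_k:=\max_{l\in\{0,m\}}\big|W_k(l,\mu)-W_k(l,\rho)\big|.
\]
For both $\nu=\mu$ and $\nu=\rho$ we have
$V^*_\nu(h_k)=\max_{l\in\{0,m\}}W_k(l,\nu)$. Hence
$|V^*_\mu(h_k)-V^*_\rho(h_k)|\le d_k$. Since $V^*_\rho(h_k)=W_k(m,\rho)$, this
gives $\lambda_k(m)\le2d_k$. Applied at $k+1$, together with
\eqref{eq:blocks}, it also gives $|f^\mu_k-f^\rho_k|\le\frac12d_{k+1}$.

Now let $\pi^*_l$ play block $k$ from $h_k$, and let $p$ and $p'$ be the laws
of that block in $\mu$ and in $\rho$. The action probabilities cancel in
$p'/p$, so the total variation distance $\sum(p-p')^+$ equals
$\EE^l_k\delta_{k+1}$, where
\[
\delta_{k+1}:=\Big(1-\prod_{t=t_k}^{t_{k+1}-1}
\frac{\rho(e_t|h_{<t}a_t)}{\mu(e_t|h_{<t}a_t)}\Big)^+,
\]
taken to be $0$ if a denominator vanishes. Replacing first $f^\mu_k$ by
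$f^\rho_k$, and then $p$ by $p'$, we obtain
\[
d_k\le\max_{l\in\{0,m\}}\EE^l_k\big[\tfrac12d_{k+1}+\delta_{k+1}\big].
\]
If $m$ survives, then along the actual play
$\delta_{k+1}=(1-Z^m_{k+1}/Z^m_k)^+\to0$. Lemma~\ref{lem:transfer}, applied to
the survivors $0$ and $m$, now yields $\limsup d_k\le\frac12\limsup d_k$. As
$0\le d_k\le1$, we conclude that $d_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Whether or not $m$ survives, $w_k(m)\lambda_k(m)\to0$ a.s. By
\eqref{eq:dominated} and dominated convergence,
\[
G_k:=\sum_m\EE\big[w_k(m)\lambda_k(m)\big]\to0.
\]
The quantity in the theorem is $L_t/\Gamma_t$, where
\[
L_t:=\EE\Big[\Gamma_tV^*_\mu(h_{<t})-\sum_{s\ge t}\gamma_sr_s\Big]
\in[0,\Gamma_t].
\]
By \eqref{eq:bellman}, $L_t$ is nonincreasing. By \eqref{eq:mix},
$L_{t_k}-L_{t_{k+1}}=\Gamma_{t_k}\EE[V^*_\mu(h_k)-f^\mu_k]=\Gamma_{t_k}G_k$.
So for $t$ in block $k$, \eqref{eq:blocks} gives
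\[
\frac{L_t}{\Gamma_t}\le\frac{4L_{t_k}}{\Gamma_{t_k}}
=4\sum_{k'\ge k}\frac{\Gamma_{t_{k'}}}{\Gamma_{t_k}}\,G_{k'}
\le8\sup_{k'\ge k}G_{k'}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(v)]
Lemma~\ref{lem:member} provides $\pi_1,\dots,\pi_n\in\cP$, which do not depend
on the game. For any computable $\sigma$, part (ii) gives $\sigma_i\in\cM$, and
the history of player $i$ has the law of $\pi_i$ acting in $\sigma_i$. If
$\Gamma_t$ is eventually $0$, there is nothing more to prove. Otherwise, by
Theorem~\ref{thm:ts}, the nonnegative gap $V^*_{\sigma_i}-V^{\pi_i}_{\sigma_i}$
tends to $0$ in mean. By Markov's inequality, the probability that it is at
least $\eps$ tends to $0$.
\end{proof}

\section{Conclusion}

The circularity in the grain of truth problem can be resolved by the argument
that Nash used for finite games. Mixtures, subjective environments and Thompson
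sampling are all instances of one completion lemma. That lemma involves no
division, so histories of probability zero need no separate treatment.

\paragraph{Future work.}
We have not determined whether our class coincides with the class of some
reflective oracle, and the theorem does not require this. We also do not know
whether, in classes this rich, Thompson sampling with the longer blocks of
\cite{LLOH16} converges at all times.

\appendix
\section{Long Blocks Can Prevent Convergence}\label{app:example}

In \cite{LLOH16,WHLT25}, the time $t_{k+1}$ is the first $t$ with
$\Gamma_t/\Gamma_{t_k}\le\eps_{t_k}$, where $\eps_t\to0$. Theorem~4 of
\cite{LLOH16} asserts asymptotic optimality in mean for this schedule in every
countable class. Our proof still gives convergence at the resampling times
$t_k$, because the lower bound in \eqref{eq:blocks} enters only in the last
display of the proof of Theorem~\ref{thm:ts}. Between resampling times,
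convergence can fail.

\paragraph{The environments.}
Let $\gamma_t=2^{-t}$, so that the block lengths $H_k$ tend to infinity. Put
$\eta_k:=2^{2-H_k}$, and choose infinitely many \emph{special} blocks whose
$\eta_k$ sum to at most $1/2$. The actions are $\alpha,\beta$, and the percepts
are the rewards $0,\frac12,1$. The class is $\{\mu,\rho\}$ with the uniform
prior. All rewards are $0$ except the following ones in each special block $k$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Step & Action & Reward in $\mu$ & Reward in $\rho$\\
\midrule
first & $\alpha$ & $1$ & Bernoulli$(1-\eta_k)$\\
first & $\beta$ & Bernoulli$(1-\eta_k)$ & $1$\\
last, if the first action was $\beta$ & $\alpha$ & $1$ & $0$\\
last, if the first action was $\beta$ & $\beta$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
The last step has $\eta_k/2$ times the weight of the first. So an optimal
strategy for $\mu$ opens a special block with $\alpha$, while an optimal
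strategy for $\rho$ opens and closes it with $\beta$.

\paragraph{Failure of convergence.}
Run Thompson sampling in $\mu$. Only special blocks change the ratio
$\rho(h)/\mu(h)$. Such a block either multiplies it by at least $1-\eta_k$ or,
with probability at most $\eta_k$, sets it to $0$. So with probability at least
$1/2$ the ratio never falls below $1/2$, and the posterior of $\rho$ never
falls below $1/3$. Each special block is therefore opened with $\beta$ with
probability at least $1/6$, and is then certain to be closed with $\beta$. At
its last step $t$, this makes $V^*_\mu-V^{\pi_\TS}_\mu$ at least
$\gamma_t/(2\Gamma_t)=1/4$. Hence
\[
\EE^{\pi_\TS}_\mu\big[V^*_\mu(h_{<t})-V^{\pi_\TS}_\mu(h_{<t})\big]\ge\tfrac1{24}
\quad\text{for infinitely many }t.
\]

The proof in \cite{LLOH16} bounds the conditional probability of following a
given optimal strategy from below by posterior weights. That bound fails inside
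a block, where earlier actions may already show that another environment was
drawn. The example affects only this cited step. The main theorem of
\cite{WHLT25} holds by Theorem~\ref{thm:main}.

\end{document}
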